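# A local invariance principle with exponential tails for classes of bounded variation

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X^{(n)}$ be the empirical process of $n$ independent observations with a common bounded density on $[0,1]^d$, $d\ge2$. Let $\mathscr S$ be a suitably measurable Vapnik–Chervonenkis class of functions bounded by 1, of variation at most $K$, each vanishing outside some cube of side $r\le1$. We construct a Brownian bridge $B_n$ such that, for every $t\ge0$, with probability at least $1-e^{-t}$,
$$\sqrt n\sup_{h\in\mathscr S}|X^{(n)}(h)-B_n(h)|\le C\sqrt{Kn^{1-1/d}\log(2+nr^d)}+C(\log n+t).$$
In the inequalities of Rio and of Cattaneo and Yu, the factor under the square root is $\log n+t$, and the linear term carries a further $\sqrt{\log n}$ unless the variation is also controlled locally. For the uniform law and the balls of radius at most $r\le1/3$, our bound has the optimal order whenever $\log n\le nr^d$ and $t\le nr^d$.

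*Mathematics Subject Classifications:* 60F17, 62G07

## 1 Introduction and results

We assume that the probability space carries a uniform random variable independent of the observations.

*Definitions and notations.* Let $d\ge2$, let $\lambda$ be Lebesgue measure on $[0,1]^d$, and let $x_1,x_2,\dots$ be independent with law $\mu=f\lambda$, where $f$ is bounded. Put
$$X^{(n)}(h)=n^{-1/2}\sum_{i\le n}(h(x_i)-\mu(h)).$$

A class $\mathscr S$ of functions from $[0,1]^d$ into $[-1,1]$ is a *VC class* if, for every finitely supported law $P$ and every $\varepsilon\in(0,1)$, any subset with mutual $L^1(P)$-distances larger than $\varepsilon$ has at most $C(\mathscr S)\varepsilon^{-d(\mathscr S)}$ elements. By the law of large numbers, this bound then holds for every law $P$. Condition $(\mathscr M)$ means that $\mathscr S$ has a jointly measurable parametrization by a Suslin space. We write $|Dh|$ for the total variation measure of the gradient of $h$, and set $K(\mathscr S)=\sup_{h\in\mathscr S}|Dh|((0,1)^d)$. Cubes have edges parallel to the axes.

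A *Brownian bridge* on $\mathscr S$ is a centered Gaussian process $B_n$ with the covariance of $X^{(n)}$ and with $L^1(\mu)$-continuous paths. We study
$$\Delta_n=\sqrt n\,\sup_{h\in\mathscr S}|X^{(n)}(h)-B_n(h)|.$$

For intervals of the line, Komlós, Major and Tusnády (1975) obtained a coupling with
$$\mathbb P(\Delta_n\ge C(\log n+t))\le e^{-t}\qquad(n\ge2,\ t\ge0).\tag{1.1}$$
Massart (1989) and Koltchinskii (1994) extended their dyadic scheme to sets and functions in higher dimension. Let $M=K(\mathscr S)n^{1-1/d}$. For a continuous positive density, Theorem 1.1 of Rio (1994) states that
$$\mathbb P\big(\Delta_n\ge C\sqrt{Mt}+Cc(n)t\big)\le e^{-t}\qquad(t\ge C\log n).\tag{1.2}$$
Here $c(n)=\sqrt{\log n}$, unless the variation satisfies an additional local condition (LUBV). For balls, the lower bound of Beck (1985) falls short of (1.2) by a factor $\sqrt{\log n}$.

Cattaneo and Yu (2025, Theorem 1) allow more general entropies, for laws carried to the uniform law by a diffeomorphism. They lower $M$ to $LK(\mathscr S)n^{1-2/d}$ for $L$-Lipschitz classes when $d\ge3$, but both $\sqrt{Mt}$ and $c(n)$ remain. In the tail bounds of Huang et al. (2026) for smoothness classes, the deviation parameter again multiplies the typical error. Cattaneo, Masini and Underwood (2026) survey other couplings.

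*Statement of results.* Our main result restores the form of (1.1), in which deviations are paid for additively.

**Theorem 1.1** *Let $d\ge2$, $n\ge2$, $0<r\le1$, and let $f$ be bounded. Let $\mathscr S$ be a VC class satisfying $(\mathscr M)$, with $K(\mathscr S)<\infty$, each element of which vanishes outside some cube of side $r$. Put $M=K(\mathscr S)n^{1-1/d}$. There is a Brownian bridge $B_n$ on $\mathscr S$ such that, for all $t\ge0$,*
$$\mathbb P\Big(\Delta_n\ge C\sqrt{M\log(2+nr^d)}+C(\log n+t)\Big)\le e^{-t},\tag{1.3}$$
*where $C$ depends only on $d$, $\|f\|_\infty$, $d(\mathscr S)$ and $C(\mathscr S)$. If $d\ge3$ and the elements of $\mathscr S$ are $L$-Lipschitz, one may take $M=LK(\mathscr S)n^{1-2/d}$ instead.*

*Remarks.* The support condition is void when $r=1$. Thus (1.3) implies (1.2) with $c(n)=1$, without LUBV and without continuity or positivity of $f$. For a fixed class, (1.2) bounds the probability that $\Delta_n$ exceeds a large multiple of $\sqrt{M\log n}$ by a negative power of $n$. Inequality (1.3) bounds it by $\exp(-\sqrt{M\log n})$.

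For shrinking supports the almost sure rate also improves. The Borel–Cantelli lemma gives the following.

**Corollary 1.1** *Let the classes $\mathscr S_n$ satisfy the assumptions of Theorem 1.1 with sides $r_n$, and with $d(\mathscr S_n)$ and $C(\mathscr S_n)$ bounded. Then, for suitable bridges,*
$$\sup_{h\in\mathscr S_n}|X^{(n)}(h)-B_n(h)|=O\Big(n^{-1/(2d)}\sqrt{K(\mathscr S_n)\log(2+nr_n^d)}+n^{-1/2}\log n\Big)\quad\text{a.s.}$$

Consider, for example, a kernel density estimator with a compactly supported Lipschitz kernel and bandwidth $b\le1$. Let $d\ge3$ and $m=nb^d\ge2$. The translates of the rescaled kernel form a VC class, uniformly in $b$ (Rio 1994, Lemma 4.1), with $K(\mathscr S)\le Cb^{d-1}$ and $L\le C/b$. By Theorem 1.1, the centered estimator multiplied by $\sqrt m$ has a uniform Gaussian approximation with almost sure error
$$O\big(m^{-1/d}\sqrt{\log m}+m^{-1/2}\log n\big).$$
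Cattaneo and Yu have $\sqrt{\log n}$ in place of $\sqrt{\log m}$. Limit laws for maximal deviations call for an error $o((\log n)^{-1/2})$. This now holds when $m\gg(\log n\log\log n)^{d/2}+(\log n)^3$, whereas their bound needs $m\gg(\log n)^d$.

Now let $\mathscr B_r$ be the class of closed balls of radius at most $r$ contained in $[0,1]^d$, and let $m=nr^d$. Since $K(\mathscr B_r)\le Cr^{d-1}$, the threshold in (1.3) has order $\sqrt{m^{1-1/d}\log m}+\log n+t$. Each of these three terms is needed.

**Theorem 1.2** *Let $\mu=\lambda$ and $\mathscr S=\mathscr B_r$. There are $c>0$ and $n_0$, depending only on $d\ge2$, such that if $n\ge n_0$, $r\le1/3$ and $m=nr^d\ge\log n$, then every coupling satisfies*
$$\mathbb P\Big(\Delta_n\ge c\sqrt{m^{1-1/d}\log m}+c\log n\Big)\ge1-m^{-c},$$
*and $\mathbb P(\Delta_n\ge ct)\ge e^{-t}$ for $1\le t\le m$.*

Hence Corollary 1.1 gives the exact rate for balls throughout this range. For fixed $r$ it is Rio's rate, which therefore cannot be improved. When $m^{1-1/d}=(\log n)^2/\log\log n$, the exact order of $\Delta_n$ is $\log n$, while (1.2) gives $(\log n)^{3/2}(\log\log n)^{-1/2}$.

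The main work is in Sect. 2. We keep the Haar expansion used by Rio and Koltchinskii, but replace quantile transformations by a martingale embedding, as Eldan, Mikulincer and Zhai (2020) do for sums of vectors. The Brownian motion driving the Gaussian side is then rotated continuously, so that a soft maximum of the errors receives very little noise. The idea of steering noise away from dangerous constraints comes from algorithmic discrepancy theory (Lovett and Meka 2015; Levy, Ramadas and Rothvoss 2017). Here it has to be done without changing either marginal law. Theorem 1.1 is derived in Sect. 3, and Theorem 1.2 in Sect. 4.

## 2 Strong approximation on the unit interval

Let $\mathscr D_j$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-j}$. For such an interval $I$, with halves $I^+$ and $I^-$, put
$$e_I=\mathbb 1_{I^+}-\mathbb 1_{I^-},\qquad\gamma_I(h)=|I|^{-1}\int he_I.$$
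Fix $j_0\ge0$, call the elements of $\mathscr D_{j_0}$ *blocks*, and let $m=n2^{-j_0}$. If $h_Q$ is the mean of $h$ on a block $Q$, then $(h-h_Q)\mathbb 1_Q=\sum_{I\subset Q}\gamma_I(h)e_I$. Such series are summed level by level.

**Theorem 2.1** *Let $0<\alpha<1$, $K>0$, $M=Kn^\alpha$ and $\ell\ge\log(2+m)$. For each block $Q$, let $\mathscr F_Q=-\mathscr F_Q$ be a set of at most $e^\ell$ Borel functions with values in $[-1,1]$ such that*
$$\sum_{I\in\mathscr D_j,\,I\subset Q}\gamma_I(h)^2\le K2^{\alpha j}\qquad(h\in\mathscr F_Q,\ j\ge j_0).\tag{2.1}$$
*One can construct a uniform sample $U_1,\dots,U_n$ and independent $N(0,n|I|)$ variables $\xi_I$, $|I|\le2^{-j_0}$, with two properties. The family $(\xi_I)$ is independent of the numbers of points in the blocks. The errors*
$$D_Q(h)=\sum_{I\subset Q}\gamma_I(h)\Big(\sum_{i\le n}e_I(U_i)-\xi_I\Big)$$
*satisfy, for every block $Q$ and every $t\ge0$,*
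$$\mathbb P\Big(\max_{h\in\mathscr F_Q}|D_Q(h)|\ge C(\sqrt{M\ell}+\ell+t)\Big)\le2e^{-t},$$
*where $C$ depends only on $\alpha$.*

*Proof. Embedding of the sample.* Let $\omega_1,\dots,\omega_n$ be independent. Each $\omega_i$ consists of a uniformly chosen block $I_{i,j_0}$ and independent Brownian motions $W_{i,j}$, $j\ge j_0$. Let $\tau_{i,j}$ be the exit time of $W_{i,j}$ from $(-1,1)$, and set $I_{i,j+1}=I_{i,j}^\pm$ according to the exit point. These nested intervals determine a uniform point $U_i$. The exit time satisfies $\mathbb E\tau=1$ and $\mathbb Ee^{\tau/2}=1/\cos1<2$.

The levels are run one after another. Time is thus a pair $u=(j,s)$, ordered lexicographically, and $\int du$ stands for $\sum_{j\ge j_0}\int_0^\infty ds$. For $I\in\mathscr D_j$ define
$$A_I=\operatorname{Card}\{i:I_{i,j}=I,\ \tau_{i,j}>s\},\qquad a=\mathbb EA_I=n2^{-j}\mathbb P(\tau>s).$$
The dependence on $u$ is usually omitted.

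The martingales $N_I(s)=\sum_{i:I_{i,j}=I}W_{i,j}(s\wedge\tau_{i,j})$ are orthogonal, and $N_I(\infty)=\sum_ie_I(U_i)$. Using auxiliary Brownian motions while $A_I=0$, we can write $dN_I=\sqrt{A_I}\,dV_I$, where $V=(V_I)_{I\in\mathscr D_j}$ is a standard Brownian motion.

*Notations.* Define the deterministic quantities
$$\Lambda(a)=8\log(1+2a)+16,\qquad\vartheta^2=\min(1,\Lambda(a)/a),\qquad M_u=\vartheta^2aK2^{\alpha j},$$
$$k=k_u=\lceil\sqrt{M_u/\ell}\,\rceil,\qquad\beta=\min(1,\sqrt{\ell/M}).$$
Since $\vartheta^2a\le C\min(a,a^{\alpha/2})$, we have
$$M_u\le CMe^{-\alpha s/4}\min\{(2^j/n)^{\alpha/2},(n/2^j)^{1-\alpha}\}.$$
Consequently
$$\int M_u\,du\le CM,\qquad\int\sqrt{M_u}\,du\le C\sqrt M.\tag{2.2}$$

We describe the construction in one block $Q$, writing $\mathscr F=\mathscr F_Q$. It is carried out in all blocks simultaneously. Vectors are indexed by the $I\in\mathscr D_j$ contained in $Q$. Put
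$$z_I=\sqrt{A_I}-\sqrt a,\quad y_I=\sqrt{A_I}+\sqrt a,\quad z(h)=(\gamma_I(h)z_I)_I,\quad y(h)=(\gamma_I(h)y_I)_I,$$
and $S_u(h)=M_u+|z(h)|^2$.

For $h=h_1\in\mathscr F$, let $\mathscr C_u(h)$ be the set of vectors $c$ with coordinates
$$c_I=\gamma_I(h_1)^2\,\frac{\big(k^{-1}\sum_{i\le k}\gamma_I(h_i)\big)^2}{k^{-1}\sum_{i\le k}\gamma_I(h_i)^2},\qquad h_2,\dots,h_k\in\mathscr F,\tag{2.3}$$
where $0/0=0$. There are at most $e^{k\ell}$ such vectors, and $0\le c_I\le\gamma_I(h)^2\le1$. Write $c\cdot A=\sum c_IA_I$ and $c\cdot a=a\sum c_I$. Set $R_u(h)=0$ if $k=1$, and otherwise
$$R_u(h)=\max_{c\in\mathscr C_u(h)}\max\Big\{\sum_Ic_I(2z_I^2-\Lambda(a)),\ 2\big(\sqrt{c\cdot A}-\sqrt{c\cdot a}\big)^2\Big\}.$$
Finally, define the penalty
$$q_u(h)=8(\beta+1/k)S_u(h)+R_u(h),\qquad\Gamma_u(h)=\int_{v\le u}q_v(h)\,dv.$$
It is nonnegative and adapted, and depends only on the $\omega_i$.

*The rotation.* Let $w$ be a probability on $\mathscr F$. Put $\bar h=\sum w_hh$, $\bar z=z(\bar h)$ and $\bar y=y(\bar h)$, and define
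$$\rho=\max\big(|\bar y|^2,\ |\bar z|^2/\vartheta^2,\ M_u/k\big),\qquad\Omega=\frac{\bar z\bar y^{T}-\bar y\bar z^{T}}{\rho},\qquad O=(\mathrm{Id}-\Omega)^{-1}(\mathrm{Id}+\Omega).$$
Since $\Omega$ is antisymmetric, $O$ is orthogonal. For this $O$, consider the linear map
$$\sigma(h)=(\gamma_I(h)\sqrt{A_I})_I-O\,(\gamma_I(h)\sqrt a)_I.$$
The next two lemmas are proved in the Appendix.

**Lemma 2.1** *For every $w$, we have $|\sigma(h)|^2\le16S_u(h)$ for all $h\in\mathscr F$, and*
$$|\sigma(\bar h)|^2\le\sum_hw_h\big(16S_u(h)/k+R_u(h)\big).$$

**Lemma 2.2** *For every $h\in\mathscr F$, $\ \mathbb E\exp(\Gamma_\infty(h)/C)\le\exp\sqrt{M\ell}$, where $C$ depends only on $\alpha$.*

*Construction of the Gaussian variables.* Starting from zero, solve level after level the system
$$dD_u(h)=\langle\sigma(h),dV\rangle\quad(h\in\mathscr F),\qquad w_h\propto\exp\big(\beta(D_u(h)-\Gamma_u(h))\big).$$
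On bounded intervals of $s$, we have $A_I\le n$, while $\vartheta$ and $M_u/k$ are bounded below. The coefficients are therefore adapted, bounded and uniformly Lipschitz in $(D_u(h))_h$, so the system has a unique strong solution. It converges at the end of each level, because $\int|\sigma(h)|^2du\le2\Gamma_\infty(h)/\beta<\infty$.

Put $dV'=O^TdV$ in each block. By Lévy's theorem, $(V'_I)_{I\in\mathscr D_j}$ is a standard Brownian motion, independent of everything that precedes level $j$. Hence the variables $\xi_I=\int_0^\infty\sqrt a\,dV_I'$ have the required laws and independence. Moreover
$$dD_u(h)=\sum_I\gamma_I(h)(dN_I-\sqrt a\,dV_I'),$$
so that $D_\infty(h)=D_Q(h)$.

*Control of the error.* Let
$$\Psi_u=\Big(\sum_he^{\beta(D_u(h)-\Gamma_u(h))}\Big)^{1/\beta}.$$
By Itô's formula, its drift is
$$\Psi_u\Big(\frac\beta2\sum_hw_h|\sigma(h)|^2+\frac{1-\beta}2|\sigma(\bar h)|^2-\sum_hw_hq_u(h)\Big),$$
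which is nonpositive by Lemma 2.1. Thus $\Psi$ is a nonnegative supermartingale, and
$$\mathbb E\exp\max_h(D_Q(h)-\Gamma_\infty(h))\le e^{\ell/\beta}\le e^{\ell+\sqrt{M\ell}}.$$
Lemma 2.2 gives the same bound for $\mathbb E\exp\max_h(\Gamma_\infty(h)/C)$. Two applications of Markov's inequality and the symmetry of $\mathscr F$ complete the proof. □

## 3 A local invariance principle in dimension $d$

*Proof of Theorem 1.1.* Let $(K,\alpha)$ be $(K(\mathscr S),1-1/d)$, or $(LK(\mathscr S),1-2/d)$ in the Lipschitz case. Then $0<\alpha<1$ and $M=Kn^\alpha$. Enlarging $K$ and $r$ if necessary, we may assume $M\ge1$ and $nr^d\ge1$.

*Reduction to the unit interval.*

**Lemma 3.1** *There is a Borel map $\chi:(0,1)\to[0,1]^d$, carrying Lebesgue measure to $\mu$, such that:*

(i) *the preimage of any cube of side $r$ is covered by $3^d$ intervals of length at most $Cr^d$;*

(ii) *$\sum_{I\in\mathscr D_j}\gamma_I(h\circ\chi)^2\le CK2^{\alpha j}$ for all $j\ge0$ and $h\in\mathscr S$.*

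*Proof.* Call $k$-intervals the intervals $[i2^{-kd},(i+1)2^{-kd}]$ in $[0,1]$. The Hilbert curve $\mathcal H:[0,1]\to[0,1]^d$ is continuous, preserves Lebesgue measure, and maps the $k$-intervals onto the distinct closed dyadic cubes of side $2^{-k}$. Adjacent $k$-intervals give touching cubes.

Let $\tilde\mu$ have density $f\circ\mathcal H$ and distribution function $F$. Set $\chi=\mathcal H\circ F^{-1}$, where $F^{-1}$ is the quantile function. A cube of side $r$ meets at most $3^d$ dyadic cubes with side in $[r,2r)$. The corresponding intervals have $\tilde\mu$-mass at most $\|f\|_\infty(2r)^d$, which proves (i).

Let $R$ be a dyadic cube of side $2^{-k}$. Denote by $o(R)$ the largest absolute difference between the Lebesgue mean of $h$ on $R$ and its mean on a child of $R$, or on a dyadic cube of the same size touching $R$. The $L^1$ Poincaré inequality on a box gives
$$o(R)\le C2^{k(d-1)}|Dh|(3R\cap(0,1)^d).$$
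Also $o(R)\le2$, and $o(R)\le CL2^{-k}$ in the Lipschitz case. Summing over the cubes of side $2^{-k}$, we get
$$\sum_Ro(R)^2\le CK2^{\alpha kd}.\tag{3.1}$$
Let $o_k$ be the function equal to $o(\mathcal H(J))$ on each $k$-interval $J$.

For $I\in\mathscr D_j$, the interval $\tilde I=\{F\in I\}$ has $\tilde\mu$-mass $2^{-j}$. Let $k(I)$ be the largest $k$ with $2^{-kd}\ge|\tilde I|$. Then $\tilde I$ is covered by at most two adjacent $k(I)$-intervals. Let $c_I$ be the mean of $h$ on the image of one of them. Telescoping the means and using Lebesgue's differentiation theorem,
$$|h\circ\mathcal H-c_I|\le2\sum_{k\ge k(I)}o_k\quad\text{a.e. on }\tilde I.$$
Furthermore $\gamma_I(h\circ\chi)^2\le2^j\int_{\tilde I}(h\circ\mathcal H-c_I)^2d\tilde\mu$.

The intervals $\tilde I$ with $k(I)\le k$ are disjoint and longer than $2^{-(k+1)d}$. At most $2^d+2$ of them meet a given $k$-interval. Their union therefore has mass at most $C\min(2^{-j},2^{-kd})$ in that interval. By Minkowski's inequality and (3.1),
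$$\Big(\sum_{I\in\mathscr D_j}\gamma_I(h\circ\chi)^2\Big)^{1/2}\le C\sum_{k\ge0}\Big(K2^{\alpha kd}\min(1,2^{j-kd})\Big)^{1/2}\le C\sqrt{K2^{\alpha j}}.\qquad\square$$

*Construction of the bridge.* The class $\mathscr G=\{h\circ\chi:h\in\mathscr S\}$ inherits the entropy bound and $(\mathscr M)$. Choose $j_0$ with $r^d\le2^{-j_0}<2r^d$. There are at most $n$ blocks, and $m=n2^{-j_0}\le2nr^d$. By (i), each $g\in\mathscr G$ vanishes outside at most $C$ blocks.

For a block $Q$, choose a maximal $(2+m)^{-1}$-separated subset $\mathscr N_Q$ of $\mathscr G$, for the $L^1$ norm of the uniform law *on $Q$*. Its cardinality is at most $C(\mathscr S)(2+m)^{d(\mathscr S)}$. For each $g\in\mathscr G$ there is $g'\in\mathscr N_Q$ with
$$n\int_Q|g-g'|\le1.\tag{3.2}$$
By (ii), Theorem 2.1 applies to $\mathscr F_Q=\mathscr N_Q\cup(-\mathscr N_Q)$ with $\ell=C\log(2+m)$.

Let $n_Q$ be the number of the $U_i$ in $Q$. By (1.1), the vector $(n_Q)$ can be coupled with a centered Gaussian vector $(\zeta_Q)$ of the same covariance so that
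$$\mathbb P\big(\max_Q|n_Q-m-\zeta_Q|\ge C(\log n+t)\big)\le e^{-t}.\tag{3.3}$$
Draw $(\zeta_Q)$ from its conditional law given $(n_Q)$, using fresh randomness. It is then independent of $(\xi_I)$. Hence
$$Z(g)=\sum_Qg_Q\zeta_Q+\sum_I\gamma_I(g)\xi_I$$
is a centered Gaussian process with the covariance of $X(g)=\sum_i(g(U_i)-\int g)$.

By Dudley's (1973) entropy theorem, each process $g\mapsto Z(g\mathbb 1_Q)$ has a uniformly continuous version on $\mathscr G$. By separability, this version is almost surely zero at all $g$ vanishing on $Q$. Put
$$x_i=\chi(U_i),\qquad\sqrt nB_n(h)=\sum_QZ((h\circ\chi)\mathbb 1_Q).$$
The bridge takes values in a separable Banach space. It can therefore be realized on the original space by sampling from its conditional law given the $x_i$.

*Uniform control.* If $g$ and $g'\in\mathscr N_Q$ satisfy (3.2), then
$$|(X-Z)(g\mathbb 1_Q)|\le|D_Q(g')|+|n_Q-m-\zeta_Q|+1+E_Q+G_Q.\tag{3.4}$$
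Here $E_Q$ and $G_Q$ are the suprema, over all pairs in $\mathscr G$ satisfying (3.2), of $\sum_i(|g-g'|\mathbb 1_Q)(U_i)$ and of $|Z(g\mathbb 1_Q)-Z(g'\mathbb 1_Q)|$ respectively.

The Gaussian increments in $G_Q$ have variance at most 2. Their $\varepsilon$-covering number in $L^2(\mathbb P)$ is at most $C(n/\varepsilon^2)^{2d(\mathscr S)}$. Dudley's bound and Gaussian concentration give $G_Q\le C\sqrt{\log n+t}$ with probability at least $1-e^{-t}$.

For $E_Q$ we use symmetrization, which is legitimate under $(\mathscr M)$ (Dudley 1984). Suppose that some admissible $v=|g-g'|\mathbb 1_Q$ has $\sum v(U_i)>s\ge13$. By (3.2), an independent sample satisfies $\sum v(U'_i)\le2$ with probability at least $1/2$.

Given the double sample, $Cn^{2d(\mathscr S)}$ functions with values in $[0,2]$ approximate all such $v$ with total error at most 1 on the $2n$ points. One of them then has total sum $\Sigma\ge s-1$, and sum at most 3 on the second sample. Exchange each $U_i$ with $U_i'$ independently with probability $1/2$. By Hoeffding's inequality, this event has probability at most $\exp(-(\Sigma-6)^2/(4\Sigma))$ for a given function. Hence
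$$\mathbb P(E_Q>s)\le Cn^{2d(\mathscr S)}e^{-s/16}.$$

Now replace $t$ by $t+C\log n$ and take a union bound over the blocks. By Theorem 2.1, (3.3) and the last two estimates, with probability at least $1-e^{-t}$ the right side of (3.4) is at most $C(\sqrt{M\ell}+\log n+t)$ for all $Q$ and $g$. Each $g$ involves at most $C$ blocks, so (1.3) follows. □

## 4 Lower bounds for Euclidean balls

We compare a Gaussian small ball probability with the number of possible vectors of cell counts. The small ball estimate follows the method of Paouris and Valettas (2018), who combine Ehrhard's inequality with a variance bound. Lei (2026) uses their inequality and moments of correlations in a similar way for the discrepancy of boxes. In this section $c$ and $C$ depend only on $d$.

Let $\delta>0$ be small. For $\tau=(z,\rho)$ in $T=[1,2]^d\times[1/3,1/2]$, put
$$\psi_\tau(x)=\sum_{i=0}^d(-1)^i\binom di\mathbb 1\{\rho+i\delta<|x-z|\le\rho+(i+1)\delta\}.$$
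This is a combination, with bounded coefficients, of $d+2$ balls of radius at most 1 contained in $[0,3]^d$. We have $\|\psi_\tau\|_2^2\asymp\delta$. Also $\int\psi_\tau=0$, since a difference of order $d$ annihilates $s^{d-1}$.

Let $W$ be white noise and $Y_\tau=W(\psi_\tau)/\|\psi_\tau\|_2$. Put $\eta=1/(d+2)$, and let $p$ be the largest even integer with $4^p\le\delta^{-\eta}$. Below, $\|\cdot\|_p$ and averages in $\tau$ refer to the uniform law on $T$.

**Lemma 4.1** *For small $\delta$ and every deterministic $a\in L^p(T)$,*
$$\mathbb P(\|Y-a\|_p\le\sqrt p/5)\le\exp(-c\delta^{-d}).$$

*Proof.* Let $\varrho=\mathbb EY_\tau Y_{\tau'}$. We first show that
$$\iint\varrho^2\le C\delta^d,\qquad\iint\varrho^4\le C\delta^{d+\eta}.\tag{4.1}$$

The Fourier transform $\hat\sigma$ of surface measure on the unit sphere is $O((1+|\xi|)^{-(d-1)/2})$, and so is each of its derivatives (Stein 1993, Chap. VIII). Up to a phase, $\hat\psi_\tau(\xi)$ is the integral over $[\rho,\rho+\delta]$ of the $d$th difference, with step $\delta$, of $s\mapsto s^{d-1}\hat\sigma(s\xi)$. Therefore
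$$|\hat\psi_\tau(\xi)|\le C\delta(1+|\xi|)^{-(d-1)/2}\min\{1,\delta^d(1+|\xi|)^d\}\le C\delta^{(d+1)/2}.$$
Plancherel's theorem gives $\int\langle\psi_\tau,\psi_{\tau'}\rangle^2dz\le C\delta^{d+2}$, which proves the first bound.

On a sphere with center $z$ and radius in $[1/3,1]$, the support of $\psi_{\tau'}$ confines the cosine of the angle with $z'-z$ to an interval of length $C\delta/|z-z'|$. Hence $\varrho^2\le C\delta/|z-z'|$, and the pairs with $|z-z'|>\delta^{1-\eta}$ contribute at most $C\delta^{d+\eta}$ to $\iint\varrho^4$. For the other pairs, $\varrho=0$ unless $|\rho-\rho'|\le C\delta^{1-\eta}$. They contribute at most $C\delta^{(1-\eta)(d+1)}=C\delta^{d+\eta}$. This proves (4.1).

Let $m_p=(p-1)!!$, so that $m_p\ge(p/e)^{p/2}$ and $m_{2p}\le4^pm_p^2$. The Hermite expansion of $y^p$ is even, and its normalized coefficient of order two is $pm_p/\sqrt2$. Thus
$$\operatorname{Cov}(Y_\tau^p,Y_{\tau'}^p)\le m_p^2(p^2\varrho^2+4^p\varrho^4).$$
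Put $N=\|Y\|_p/m_p^{1/p}$. Then $\mathbb EN^p=1$, and (4.1) gives $\operatorname{Var}N^p\le Cp^2\delta^d$. By Chebyshev's inequality, with $\epsilon=C\delta^{d/2}$,
$$\mathbb P(N\le1-\epsilon)\le1/4,\qquad\mathbb P(N\le1+\epsilon)\ge3/4.$$

Let $\Phi$ be the standard normal distribution function. By Ehrhard's (1983) inequality, $u\mapsto\Phi^{-1}(\mathbb P(N\le u))$ is concave. Hence $\mathbb P(N\le1/2)\le\Phi(-c/\epsilon)\le\exp(-c\delta^{-d})$. Finally, if $Y'$ is an independent copy of $Y$, then $Y-Y'$ has the law of $\sqrt2Y$, and
$$\mathbb P(\|Y-a\|_p\le\sqrt p/5)^2\le\mathbb P(\|Y\|_p\le\sqrt{2p}/5)\le\mathbb P(N\le1/2).\qquad\square$$

*Proof of Theorem 1.2.* Take $\delta=(Am)^{-1/d}$, where $A\ge2$ is a constant to be chosen. Then $p\asymp\log m$ for large $m$. Let $\varphi_\tau(x)=\psi_\tau(x/r)$ and $s_\tau^2=n\|\varphi_\tau\|_2^2\asymp m\delta$. Define by linearity
$$X_\tau=\sqrt nX^{(n)}(\varphi_\tau)/s_\tau,\qquad Y_\tau=\sqrt nB_n(\varphi_\tau)/s_\tau.$$
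Since $\int\varphi_\tau=0$, this $Y$ has the law considered in Lemma 4.1. Also
$$\|X-Y\|_p\le C\Delta_n/\sqrt{m\delta}.\tag{4.2}$$

Divide $[0,3r]^d$ into $J=\lceil3/(\kappa\delta)\rceil^d$ equal cubes. Define $\tilde X_\tau$ like $X_\tau$, with $\varphi_\tau$ replaced by its mean on each cube. The difference of the two functions is bounded and centered, and is supported on a set of measure at most $C\kappa\delta r^d$. Bernstein's inequality gives
$$(\mathbb E\|X-\tilde X\|_p^p)^{1/p}\le C\big(\sqrt{\kappa p}+p/\sqrt{m\delta}\big).$$
Fix $\kappa$ small, depending only on $d$. For large $m$, Markov's inequality then yields $\mathbb P(\|X-\tilde X\|_p\ge\sqrt p/10)\le e^{-p}$.

The function $\tilde X$ is determined by the counts in the $J$ cubes. Except with probability $e^{-m}$, their total is at most $m'=\lceil2\cdot3^dm\rceil$. This leaves at most $\binom{J+m'}{m'}\le\exp(Cm\log A)$ possibilities. By Lemma 4.1,
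$$\mathbb P(\|\tilde X-Y\|_p\le\sqrt p/5)\le e^{-m}+\exp(Cm\log A-cAm)\le2e^{-m}$$
for $A$ large. With (4.2), we obtain $\Delta_n\ge c\sqrt{m^{1-1/d}\log m}$ outside an event of probability $e^{-p}+2e^{-m}$.

The remaining terms come from the positivity of counts, an obstruction studied by Huang et al. (2026). Let $S$ be a ball with $n\lambda(S)=v$. Since $\sqrt nX^{(n)}(S)\ge-v$, the event $\sqrt nB_n(S)\le-2v$ forces $\Delta_n\ge v$. For $v=ct$ with $c$ small and $1\le t\le m$, such a ball exists in $\mathscr B_r$. The event then has probability at least $\Phi(-\sqrt{8v})\ge e^{-t}$.

Finally take $v=c\log n$ with $c$ small. The class $\mathscr B_r$ contains of the order of $n/v$ disjoint balls of this size. In law, $B_n(S)=W(S)-\lambda(S)W([0,1]^d)$. The events $\sqrt nW(S)\le-3v$ are independent, and each has probability at least $n^{-1/2}$ for large $n$. With probability at least $1-\exp(-n^{1/3})$, one of them occurs and $|W([0,1]^d)|\le\sqrt n$. In that case $\Delta_n\ge v$. Combining the estimates and decreasing $c$ proves the theorem. □

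## Appendix: Proofs of the lemmas of Sect. 2

### A. Proof of Lemma 2.1

Since $y_I=z_I+2\sqrt a$, condition (2.1) gives
$$\vartheta^2|y(h)|^2\le8M_u+2|z(h)|^2.\tag{A.1}$$
By the definition of $O$,
$$\sigma(h)=(\mathrm{Id}-\Omega)^{-1}(z(h)-\Omega y(h)).$$
Here $\|(\mathrm{Id}-\Omega)^{-1}\|\le1$ and $\|\Omega\|\le|\bar z||\bar y|/\rho\le\vartheta$. With (A.1), this proves the first claim.

Next, $\Omega\bar y$ is $|\bar y|^2/\rho$ times the component of $\bar z$ orthogonal to $\bar y$. Hence $|\sigma(\bar h)|\le|\bar z|$. This proves the second claim if $k=1$, by convexity. It also proves it if $\rho=M_u/k$, since then $|\bar z|^2\le M_u/k$.

In the remaining cases we find numbers $Y_I$ such that, for all $h\in\mathscr F$ and $c\in\mathscr C_u(h)$,
$$|\sigma(\bar h)|^2\le\sum_I\gamma_I(\bar h)^2Y_I,\qquad-Y_I\le z_I^2+2\vartheta^2y_I^2,\qquad c\cdot Y\le R_u(h).\tag{A.2}$$

Suppose first that $\rho=|\bar y|^2$. Let $\theta=\langle\bar z,\bar y\rangle/|\bar y|^2$. Then $|\theta|\le\vartheta$ and $\bar z-\Omega\bar y=\theta\bar y$. Take $Y_I=2\theta z_Iy_I-\theta^2y_I^2$. The sum in (A.2) equals $\theta^2|\bar y|^2$, and the second property is immediate. For the third, maximize over $\theta$ and use $z_Iy_I=A_I-a$ and $y_I^2\ge A_I+a$:
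$$c\cdot Y\le\frac{(c\cdot A-c\cdot a)^2}{c\cdot A+c\cdot a}\le2\big(\sqrt{c\cdot A}-\sqrt{c\cdot a}\big)^2.$$

Otherwise $|\bar z|>\vartheta|\bar y|$. As $|z_I|\le y_I$, this forces $\vartheta<1$, so that $\vartheta^2y_I^2\ge\vartheta^2a=\Lambda(a)$. Thus $|\bar z|^2\ge\Lambda(a)\sum\gamma_I(\bar h)^2$, and (A.2) holds with $Y_I=2z_I^2-\Lambda(a)$.

We conclude by Maurey's sampling argument (Pisier 1981). Draw $h_1,\dots,h_k$ independently from $w$, and form $c$ by (2.3). By exchangeability,
$$\mathbb Ec_I=\mathbb E\Big(k^{-1}\sum_i\gamma_I(h_i)\Big)^2=\gamma_I(\bar h)^2+v_I/k,\qquad0\le v_I\le\sum_hw_h\gamma_I(h)^2.$$
By (A.2),
$$|\sigma(\bar h)|^2\le\mathbb E(c\cdot Y)-\frac1k\sum_Iv_IY_I\le\sum_hw_h\Big(R_u(h)+\frac{|z(h)|^2+2\vartheta^2|y(h)|^2}k\Big).$$
Inequality (A.1) completes the proof. □

### B. Proof of Lemma 2.2

Let $\pi$ be the law of $\omega_1$, and let $H$ denote relative entropy. By the Gibbs variational formula, applied to truncations of $\Gamma_\infty(h)$, it suffices to show that
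$$\mathbb E_\nu\Gamma_\infty(h)\le C\big(\sqrt{M\ell}+H(\nu|\pi^n)\big)\tag{B.1}$$
for every law $\nu$ of $(\omega_1,\dots,\omega_n)$ with finite entropy.

Let $\nu_i$ be the conditional law under $\nu$ of $\omega_i$ given $\omega_1,\dots,\omega_{i-1}$, and let $\bar\nu=n^{-1}\sum\nu_i$. Convexity and the chain rule give
$$n\,\mathbb E_\nu H(\bar\nu|\pi)\le H(\nu|\pi^n).\tag{B.2}$$
For $u=(j,s)$ and $I\in\mathscr D_j$, let $E_{u,I}$ be the set of single paths with $I_j=I$ and $\tau_j>s$. Then $A_I=\sum_i\mathbb 1_{E_{u,I}}(\omega_i)$ and $a=n\pi(E_{u,I})$. Put
$$b_I=n\bar\nu(E_{u,I}),\qquad T_u=\sum_{I\in\mathscr D_j,\,I\subset Q}\gamma_I(h)^2(\sqrt{b_I}-\sqrt a)^2.$$
We first bound the shift from $a$ to $b_I$, and then the fluctuations of $A_I$ around $b_I$.

*The shift.* We claim that
$$\int T_u\,du\le CnH(\bar\nu|\pi).\tag{B.3}$$
The argument is the martingale proof of Carleson's embedding theorem. Fix $\bar\nu$, and work under $\pi$ in the filtration of a single path. Let $F=d\bar\nu/d\pi$, let $F_u$ be its martingale, and put $\phi(x)=(\sqrt x-1)^2$.

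The process $d\mathcal V_u=\sum_{I}\gamma_I(h)^2\mathbb 1_{E_{u,I}}du$, summed over the same $I$ as in $T_u$, is the bracket of a martingale with limit $((h-h_Q)\mathbb 1_Q)(U_1)$. This limit is bounded by 2. So the conditional expectation of the increase of $\mathcal V$ after any stopping time is at most 4. Stop when $\phi(F_u)$ first exceeds a level, and integrate over the levels. Together with Jensen's inequality for the convex function $\phi$, this gives
$$\int T_u\,du\le n\,\mathbb E_\pi\int\phi(F_u)\,d\mathcal V_u\le4n\,\mathbb E_\pi\sup_u\phi(F_u).$$

Put $Y=|F-1|$ and $Y^*=\sup_u|F_u-1|$. Then $\sup_u\phi(F_u)\le\min(Y^*,Y^{*2})$. Doob's inequality gives $\pi(Y^*>x)\le(2/x)\mathbb E_\pi[Y;Y>x/2]$. Hence
$$\mathbb E_\pi\min(Y^*,Y^{*2})\le4\,\mathbb E_\pi\Big[Y\int_0^{2Y}\min(1,1/x)\,dx\Big]\le C\,\mathbb E_\pi Y\log(1+Y).$$
Since $|x-1|\log(1+|x-1|)\le C(x\log x-x+1)$ for $x\ge0$, (B.3) follows.

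*The fluctuations.* We use the classical method of mixing exponential supermartingales. For $x,b\ge0$ let
$$G(x,b)=\log\Big(\frac12\int_{-1}^1e^{\theta x-(e^\theta-1)b}\,d\theta\Big).$$
Restrict the integral to the interval with center $(x-b)/(2(x+b))$ and radius $1/(2\sqrt{1+b})$. Using $e^\theta-1\le\theta+\theta^2$ and Jensen's inequality, we obtain
$$(\sqrt x-\sqrt b)^2\le\frac{(x-b)^2}{x+b}\le4G(x,b)+2\log(1+b)+4.$$
Moreover $\log(1+b)\le\log(1+2a)+2(\sqrt b-\sqrt a)^2$. Hence, for all $x,b,a\ge0$,
$$2(\sqrt x-\sqrt a)^2\le16G(x,b)+20(\sqrt b-\sqrt a)^2+\Lambda(a).\tag{B.4}$$

Fix $u$. The sets $E_{u,I}$ are disjoint, so successive conditioning on the $\omega_i$ shows that
$$\mathbb E_\nu\exp\sum_I\big(\theta_IA_I-(e^{\theta_I}-1)b_I\big)\le1$$
for all deterministic $\theta_I$. For deterministic $c_I\in[0,1]$, it follows that
$$\mathbb E_\nu\exp\sum_Ic_IG(A_I,b_I)\le1,\qquad\mathbb E_\nu\exp G(c\cdot A,c\cdot b)\le1.\tag{B.5}$$
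For the first bound, use $x^c\le cx+1-c$ and average over independent $\theta_I$, each uniform on $[-1,1]$ with probability $c_I$ and zero otherwise. For the second, take $\theta_I=\theta c_I$ and use $e^{\theta c}-1\le c(e^\theta-1)$.

Applying (B.4), (B.5) and Jensen's inequality with $c_I=\gamma_I(h)^2$ gives
$$\mathbb E_\nu|z(h)|^2\le10\,\mathbb E_\nu T_u+\Lambda(a)K2^{\alpha j}.$$
On the other hand, $z_I^2\le A_I+a$ and $\mathbb E_\nu A_I=\mathbb E_\nu b_I$, so the left side is also at most $2\mathbb E_\nu T_u+3aK2^{\alpha j}$. Therefore
$$\mathbb E_\nu S_u(h)\le4M_u+10\,\mathbb E_\nu T_u.\tag{B.6}$$

Now let $k\ge2$, so that $k\ell\le2\sqrt{M_u\ell}$. For $c\in\mathscr C_u(h)$ we have $c\cdot a\le m$, and the triangle inequality gives $(\sqrt{c\cdot b}-\sqrt{c\cdot a})^2\le T_u$. By (B.4),
$$R_u(h)\le16\max_{c\in\mathscr C_u(h)}\max\Big\{\sum_Ic_IG(A_I,b_I),\ G(c\cdot A,c\cdot b)\Big\}+20T_u+\Lambda(m).$$
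By (B.5), the maximum has expectation at most $\log(2e^{k\ell})$. Since $\Lambda(m)\le C\ell$, we get
$$\mathbb E_\nu R_u(h)\le C\sqrt{M_u\ell}+20\,\mathbb E_\nu T_u,\tag{B.7}$$
and this is trivially true when $k=1$.

As $M_u/k\le\sqrt{M_u\ell}$, inequalities (B.6) and (B.7) yield
$$\mathbb E_\nu q_u(h)\le C\big(\beta M_u+\sqrt{M_u\ell}+\mathbb E_\nu T_u\big).$$
Integrate in $u$, using (2.2), (B.2), (B.3) and $\beta M\le\sqrt{M\ell}$. This proves (B.1). □
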